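# Randomization under Bounded Memory: A Short Proof for the Model of Breakthroughs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with $K$ memory states observes signals until a random deadline, and one of the two signals reveals the state of nature. The central result of Hu (2020) says that, once the memory constraint binds, she must randomize unless she gives up on learning. I give a short proof that compares sets of signal histories and needs no continuation values. The original statement requires two corrections: it fails for $K=2$, and for high termination probabilities it omits one deterministic rule. I prove the corrected statement for every termination probability, with an explicit threshold, and show that neither correction can be avoided. A separate convexity argument finds an optimal automaton for every prior.

**Key words:** Bounded memory, finite automata, randomization, imperfect recall.

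# 1 Introduction

An agent with limited memory may do better by reacting to evidence only some of the time. Hellman and Cover (1970) showed this for long-run hypothesis testing. Wilson (2014) developed the idea into a theory of biased information processing, in which a decision is called for with a small probability $\eta$ each period. Hu (2020) allows arbitrary $\eta$ by studying a model of breakthroughs, where one signal is conclusive. His Proposition 3.1, the result that he goes on to extend to richer signal structures, makes three claims for a memory of size $K\geq 2$.[^1]

First, strict randomization is optimal on an interval of priors just below the point where the memory constraint starts to bind. Second, at lower priors an optimal deterministic automaton must be trivial, in that it always takes the same action. Third, the lower end of the interval tends to zero with $\eta$.

The only earlier proof I know is Hu's. It argues informally that the best nontrivial deterministic automaton is a counter with an absorbing state. It then computes continuation values, narrows down the randomization using Wilson's optimality conditions and a supermodularity argument, differentiates the payoff, and obtains the interval from the Maximum Theorem.

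The proof here replaces these steps with two observations. An optimal deterministic automaton never abandons an action on receiving a signal that favours it, so it is a counter. A counter that hesitates at its first step is a lottery over counters at least as long, so hesitation pays whenever one more step would. The thresholds then come from inequalities that are linear in the prior.

This argument also shows that the proposition is not quite true as stated. With $K=2$ Hu's counter has no step at which to hesitate, and the first claim fails. Moreover, a counter can restart after a breakthrough instead of remembering it, which frees a state for counting. For high $\eta$ this deterministic rule can be optimal, and the second claim fails. Proposition 3.1 below is Hu's proposition with these two corrections, and Proposition 4.2 gives the counterexamples. They follow from an exact solution, Proposition 4.1, which the proof of the main result does not use. I do not revisit the extensions to other signal structures in Hu's Section 4.

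Several ingredients come from earlier work. The absorbing counter and the idea of slowing it down at random are Hu's, and Chatterjee and Hu (2021) study related stickiness in sequential analysis. Treating memory states as sets of histories goes back to Nerode (1958). That each action must be optimal given the memory state is the elementary part of Wilson's conditions. Proposition 4.1 is in the spirit of Aldous and Shepp (1987) and O'Cinneide (1991), who show that a line of identical stages has the least variable absorption time among continuous-time Markov chains of a given size. The proofs below rely on none of these results.

[^1]: All references to Hu's statements, including the corrections, concern the version of October 10, 2020. I have not seen the text of the later journal version, Hu (2023).

# 2 The Model

The state of nature is $H$ with probability $p_0\in(0,1)$ and $L$ otherwise. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero in the other state. Each period, with probability $\eta\in(0,1)$, the decision-maker must act and the problem ends. Otherwise she sees a signal $s\in\mathcal S$, drawn independently with probability $\mu^\theta_s$ in state $\theta$. Hence she acts after the history $w=s_1\cdots s_t\in\mathcal S^*$, $t\geq0$, with probability

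$$\mathbf P_\theta(w)=\eta(1-\eta)^t\mu^\theta_{s_1}\cdots\mu^\theta_{s_t}.$$

Put $\rho_0=p_0/(1-p_0)$, $\rho^*=u^L/u^H$ and $r=\rho_0/\rho^*$. A rule that takes $a^H$ with probability $D(w)$ after $w$ has expected payoff $(1-p_0)u^L(1+G)$, where

$$G=\sum_w D(w)\,[\,r\mathbf P_H(w)-\mathbf P_L(w)\,]. \tag{1}$$

I call $G$ the *gain*. The rule that takes $a^H$ exactly on a set $X$ of histories has gain $G(X)=r\mathbf P_H(X)-\mathbf P_L(X)$, which is additive over disjoint sets.

## Finite automata

A stochastic finite-state automaton (SFSA) has a finite set $Q$ of memory states, an initial distribution on $Q$, a transition rule $\tau:Q\times\mathcal S\to\Delta(Q)$, and a probability $d(q)$ of taking $a^H$ at each $q$. It is deterministic (a DFSA) if all these probabilities are zero or one. It is *trivial* if it takes $a^L$ after every history, and then its gain is zero.

Given $K$, an automaton is *optimal* if it maximizes the gain among all SFSA with $|Q|\leq K$. One exists, because (1) is continuous in the automaton's probabilities, which range over a compact set. *Strict randomization is optimal* if no DFSA is optimal.

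# 3 A model of breakthroughs

Let $\mathcal S=\{h,\ell\}$, $\mu^H_h=1$ and $\mu^L_\ell=\mu\in(0,1)$, so that $\ell$ reveals $L$. Write

$$x=1-\eta,\qquad y=(1-\eta)(1-\mu),\qquad \lambda=\frac{\eta}{1-y}\in(0,1).$$

Let $Xh^j$ be the set obtained by appending $j$ signals $h$ to each history in $X$, and let $Xh^*=\bigcup_{j\geq0}Xh^j$. Appending $h$ multiplies the probability of a history by $x$ under $H$ and by $y$ under $L$. Thus

$$G(Xh^j)=rx^j\,\mathbf P_H(X)-y^j\,\mathbf P_L(X). \tag{2}$$

The set $h^*$ of histories without $\ell$ has probability $1$ under $H$ and $\lambda$ under $L$.

A *ladder with $m\geq0$ rungs* has states $q_1,\dots,q_m,q_{m+1}=q_H$. It starts at $q_1$ and takes $a^H$ at $q_H$ only. On signal $h$ at a rung $q_i$, $i\leq m$, it stays with *holding probability* $\alpha_i$ and otherwise moves to $q_{i+1}$. On $h$ at $q_H$ it stays. There are two ways to treat $\ell$.

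- An *absorbing ladder* moves to an extra state $q_L$, where it takes $a^L$ and remains forever. It has $m+2$ states.
- A *streak ladder* returns to $q_1$. It has $m+1$ states.

With zero holding probabilities, these take $a^H$ on $h^*h^m$ and on $\mathcal S^*h^m$ respectively. By (2) their gains are

$$T_m=rx^m-\lambda y^m\qquad\text{and}\qquad R_m=rx^m-y^m. \tag{3}$$

In general, let $J$ be the random number of consecutive $h$'s needed to climb from $q_1$ to $q_H$. After a run of $t$ such signals begun at $q_1$, the ladder takes $a^H$ with probability $\Pr(J\leq t)$. Its decision rule is therefore the average of the rules of deterministic ladders with $J$ rungs. By (1), the two kinds of ladder have gains

$$\mathbb E\,T_J\qquad\text{and}\qquad\mathbb E\,R_J, \tag{4}$$

where $T_\infty=R_\infty=0$.

Let $M^b_K(\alpha)$ and $M^s_K(\alpha)$ be the absorbing and streak ladders with $K$ states and all holding probabilities equal to $\alpha$. I omit the argument when $\alpha=0$. Hu's automata are the $M^b_K(\alpha)$, whereas $M^s_K$ takes $a^H$ exactly when the last $K-1$ signals were all $h$. Put

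$$n=K-2,\qquad \rho_0^K=\rho^*(1-\mu)^n,\qquad \sigma=\frac{\rho_0}{\rho_0^K}=\frac{rx^n}{y^n}.$$

By (1), it is unconstrained optimal to take $a^H$ exactly after the histories $h^t$ with $rx^t\geq y^t$. If $\sigma\geq1$, a deterministic absorbing ladder with at most $K$ states does so. The case of interest is $\sigma<1$.

**Proposition 3.1.** *Let $K\geq3$ and $\eta,\mu\in(0,1)$, and define*

$$\underline\rho_0=\rho_0^K\max\left\{\lambda,\ \frac{\lambda-y}{\eta}\right\}.$$

1. *We have $\underline\rho_0<\rho_0^K$, and strict randomization is optimal for every $\rho_0\in(\underline\rho_0,\rho_0^K)$.*
2. *For $\rho_0\leq\underline\rho_0$, an optimal DFSA is trivial or has the decision rule of $M^s_K$. The latter requires $\sigma\geq(1-\mu)/\lambda$, and is impossible if $\eta\leq(1-\mu)/(2-\mu)$.*
3. *As $\eta\to0$, $\underline\rho_0\to0$.*

The proof, given in the Appendix, uses only (1)–(4). Its key step asks what would happen if a DFSA, having once chosen $a^H$, kept that choice until the next $\ell$. The modified rule need not fit into $K$ states. But its gain lies between that of the original automaton and that of a ladder which does fit, and at an optimum this forces all three rules to coincide.

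# 4 Constrained optimal rules

To show that the exceptions in Proposition 3.1 really occur, I need an upper bound on all stochastic automata. The next result gives the exact bound. The function

$$\phi(\alpha)=\frac{1-x\alpha}{1-y\alpha}$$

decreases strictly from $1$ to $\lambda$ on $[0,1]$. Define $\alpha^b$ and $\alpha^s$ by

$$\phi(\alpha^b)^{K-1}=\sigma,\qquad \phi(\alpha^s)^{K}=\frac{\lambda\sigma}{1-\mu}. \tag{5}$$

In each equation, take the value $0$ if the right side is above the range of the left side, and $1$ if it is below. The first equation corresponds to Hu's equation (36).

**Proposition 4.1.** *Let $K\geq2$ and $\sigma<1$. The better of $M^b_K(\alpha^b)$ and $M^s_K(\alpha^s)$ is optimal. Moreover:*

1. *$M^b_K(\alpha^b)$ is optimal for all $\sigma$ sufficiently close to one.*
2. *If $\sigma\leq\lambda^{K-1}$, no $M^b_K(\alpha)$ has positive gain, and $M^s_K(\alpha^s)$ is optimal.*
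3. *The trivial automaton is optimal if and only if $\sigma\leq(1-\mu)\lambda^{K-1}$.*

Part 1 is the optimality of $M^b_K(\alpha)$ near $\rho_0^K$, for which Hu sketches an argument. Part 3 sharpens the threshold in Proposition 3.1. For $K\geq3$ and $\eta\leq(1-\mu)/(2-\mu)$, strict randomization is optimal exactly when $(1-\mu)\lambda^{K-1}<\sigma<1$.

## The two exceptions

**Proposition 4.2.**

1. *Let $K=2$. For any $\eta$ and $\mu$, the nontrivial DFSA $M^b_2$ is optimal for all $\rho_0$ below and sufficiently close to $\rho_0^K$.*
2. *Let $K\geq3$ and $1-\mu<\lambda^K$, which holds for all $\eta$ close to one. If $(1-\mu)/\lambda\leq\sigma\leq\lambda^{K-1}$, the DFSA $M^s_K$ is optimal. It is strictly better than the trivial automaton and every $M^b_K(\alpha)$.*

For example, take $K=3$, $\eta=1/2$, $\mu=9/10$ and $r=1/40$. Then $\lambda=10/19$, and $\sigma=1/4$ lies between $19/100$ and $100/361$. Taking $a^H$ when the last two signals were $h$ is optimal and gains $3/800$, while $M^b_3$ has negative gain.

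The step of the original proof that fails is the assertion that one state should be reserved for remembering $\ell$. When the horizon is short, a breakthrough is rarely followed by a long run of $h$'s, so forgetting it costs little.

# 5 Conclusion

In the model of breakthroughs, randomization is valuable because it lets a short counter imitate a longer one. Establishing this requires only a comparison of sets of histories. Hu's dichotomy between randomizing and not learning holds for $K\geq3$ whenever $\eta\leq(1-\mu)/(2-\mu)$. For higher $\eta$ it fails exactly when $(1-\mu)/\lambda\leq\sigma<1$ and $M^s_K$ does at least as well as $M^b_K(\alpha^b)$. In that case it is optimal to forget even conclusive evidence.

# Appendix: Proofs

## Proof of Proposition 3.1

Let $\sigma<1$. In Steps 1–3, suppose that a nontrivial DFSA is optimal. Let $X\neq\emptyset$ be the set of histories after which it takes $a^H$, and let $X_q$ be the set of histories that lead to state $q$. Discard unreachable states.

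*Step 1: $G(X)\leq G(Xh^*)$, with equality only if $X=Xh^*$.*

If $q$ takes $a^H$, then $G(X_q)\geq0$, since otherwise switching its action would raise the gain. So (2) gives

$$G(X_qh^j)\geq(x^j-y^j)\,\mathbf P_L(X_q)>0\qquad\text{for all }j\geq1.$$

Each history in $Xh^*\setminus X$ is uniquely of the form $wh^j$ with $j\geq1$, $w\in X$ and $wh,\dots,wh^j\notin X$. These conditions depend on $w$ only through the state it leads to. Hence $Xh^*\setminus X$ is a disjoint union of sets $X_qh^j$, each of positive gain.

*Step 2: $X=h^*h^m$ for some $m\leq n$, or $X=\mathcal S^*h^{n+1}$.*

Every history containing $\ell$ has negative gain. Since $G(X)\geq0$, there is a least $m$ with $h^m\in X$. The histories $h^0,\dots,h^m$ lead to distinct states, for otherwise cutting out a loop would give a smaller $m$. So $m\leq K-1=n+1$. Put

$$Z=h^*h^m\ \text{ if }m\leq n,\qquad Z=\mathcal S^*h^m\ \text{ if }m=n+1.$$

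Then $Z\subseteq Xh^*$. This is immediate in the first case. In the second, the $m+1$ states just listed are all the states, so from any state the automaton reaches $a^H$ within $m$ signals $h$.

By the minimality of $m$, every history in $Xh^*\setminus Z$ contains $\ell$. Therefore

$$G(X)\leq G(Xh^*)\leq G(Z),$$

and each inequality is strict unless the two sets coincide. A ladder with at most $K$ states implements $Z$, so optimality gives $X=Z$.

*Step 3: $X=\mathcal S^*h^{n+1}$ and $\sigma\geq(1-\mu)/\lambda$.*

In a ladder with $m\geq1$ rungs, give the first rung holding probability $\alpha$ and the others zero. By (4), the absorbing version has gain

$$\sum_{j\geq0}(1-\alpha)\alpha^j\,T_{m+j}=T_m+\alpha\,(T_{m+1}-T_m)+O(\alpha^2), \tag{6}$$

and the same holds for the streak version with $R$ in place of $T$. From (3),

$$T_{m+1}-T_m=\eta y^m\left[1-\sigma(1-\mu)^{n-m}\right],\qquad R_{n+2}-R_{n+1}=\eta xy^n\left[\frac{1-\mu}{\lambda}-\sigma\right]. \tag{7}$$

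The first difference is positive for $m\leq n$. So $h^*h^m$ is beaten by adding a rung if $m<n$, and by (6) with a small $\alpha>0$ if $m=n\geq1$. This leaves $X=\mathcal S^*h^{n+1}$, the rule of $M^s_K$. By (6) and (7), it too is beaten unless $\sigma\geq(1-\mu)/\lambda$.

That inequality is incompatible with $\sigma<1$ when $\lambda\leq1-\mu$, which is equivalent to $\eta\leq(1-\mu)/(2-\mu)$. This proves part 2.

*Step 4: the threshold.*

By Step 3, an optimal DFSA has gain $0$ or $R_{n+1}$. The gain $T_n$ is feasible, and

$$T_n=y^n(\sigma-\lambda),\qquad T_n-R_{n+1}=y^n(\eta\sigma-\lambda+y).$$

Both are positive when $\rho_0>\underline\rho_0$, so no DFSA is then optimal. Since $\lambda<1$ and $\lambda=\eta+\lambda y<\eta+y$, we have $\underline\rho_0<\rho_0^K$. This proves part 1.

Finally, as $\eta\to0$ we have $\lambda\to0$ and $y\to1-\mu>0$. So $\underline\rho_0=\lambda\rho_0^K$ for small $\eta$, and this tends to zero. ∎

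## Proof of Proposition 4.1

Define

$$A(\alpha)=\frac{x(1-\alpha)}{1-x\alpha},\qquad B(\alpha)=\frac{y(1-\alpha)}{1-y\alpha}=(1-\mu)\phi(\alpha)A(\alpha).$$

The climbing time $J$ is a sum of independent geometric variables. So by (3) and (4), a ladder has gain

$$r\prod_{l=1}^mA(\alpha_l)-\kappa\prod_{l=1}^mB(\alpha_l), \tag{8}$$

where $\kappa=\lambda$ for an absorbing ladder and $\kappa=1$ for a streak ladder.

Take any SFSA with at most $K$ states. Steps 1–3 show that some ladder with at most $K$ states does as well. The gain is affine in the initial distribution and, separately, in $d$. So we may assume a single initial state $q_0$ and $d\in\{0,1\}^Q$. We may also assume $d\neq0$, since $M^s_K(1)$ is trivial.

*Step 1: a bound that involves only the $h$-transitions.*

Let $\Pi$ be the transition matrix on signal $h$. Define vectors in $[0,1]^Q$ by

$$U=(1-x)\sum_{t\geq0}x^t\Pi^td,\qquad V=(1-y)\sum_{t\geq0}y^t\Pi^td.$$

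They satisfy

$$U=(1-x)d+x\Pi U,\qquad V=(1-y)d+y\Pi V. \tag{9}$$

Starting from $q$, the probability of ending with $a^H$ under $H$ is $U(q)$. Call the corresponding probability under $L$ $e(q)$. Conditioning on whether an $\ell$ arrives before termination gives

$$e(q)\geq\lambda V(q)+(1-\lambda)\min e.$$

Minimizing over $q$ yields $\min e\geq\min V$. Hence

$$G=rU(q_0)-e(q_0)\leq rU(q_0)-\lambda V(q_0)-(1-\lambda)\min V. \tag{10}$$

*Step 2: a polygon.*

Let $C$ be the convex hull of $z_0=(1,1)$ and the points $z(q)=(U(q),V(q))$. Since $U(q)=1$ if and only if $V(q)=1$, the lower boundary of $C$ ends on the right at $z_0$. List the vertices of this lower boundary from right to left as $z_i=(U_i,V_i)$, $i=0,\dots,k$.

For each $q$, the point $z'(q)=((\Pi U)(q),(\Pi V)(q))$ lies in $C$. Suppose that $d(q)=1$ and $z(q)\neq z_0$. Then $(\Pi V)(q)<1$. By (9) and $y<x$, the point $z(q)$ lies strictly above the point $(1-x)z_0+xz'(q)$ of $C$, so it is not on the lower boundary.

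Thus $z_1,\dots,z_k$ come from distinct states with $d(q)=0$. In particular, $k\leq K-1$.

*Step 3: vertex $i$ is no better than a ladder with at most $i$ rungs.*

I claim that for all $c,c'\geq0$,

$$cU_i-c'V_i\leq\max_{0\leq m\leq i}\ \max_{\alpha_1,\dots,\alpha_m\in[0,1]}\left\{c\prod_{l=1}^mA(\alpha_l)-c'\prod_{l=1}^mB(\alpha_l)\right\}. \tag{11}$$

For $i=0$ the products are empty and this is an equality. For $i\geq1$, Step 2 and (9) show that $(U_i/x,V_i/y)\in C$. This point is weakly to the right of $z_i$. The point of the lower boundary with the same first coordinate is therefore $\alpha z_i+(1-\alpha)(U',V')$, where $\alpha\in[0,1]$ and $(U',V')$ is a convex combination of $z_0,\dots,z_{i-1}$. Thus

$$U_i/x=\alpha U_i+(1-\alpha)U',\qquad V_i/y\geq\alpha V_i+(1-\alpha)V'.$$

That is, $U_i=A(\alpha)U'$ and $V_i\geq B(\alpha)V'$. It follows that

$$cU_i-c'V_i\leq\max_{j<i}\{cA(\alpha)U_j-c'B(\alpha)V_j\},$$

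and induction gives (11).

Now choose a vertex $z_i$ that maximizes $rU-\lambda V$ over $C$.

If $i\leq n$, then (10) gives $G\leq rU_i-\lambda V_i$. By (8) and (11), an absorbing ladder with at most $n$ rungs does as well.

If $i=n+1$, then $z_i$ is a leftmost point of $C$. Since it also maximizes $rU-\lambda V$, it is a lowest point, so $V_i=\min V$. Now (10) gives $G\leq rU_i-V_i$, and a streak ladder with at most $n+1$ rungs does as well. If that ladder has at most $n$ rungs, replace it by its absorbing version, which is feasible and no worse.

*Step 4: the best ladder.*

The holding probabilities can be taken equal. If one of them is $1$, setting all of them to $1$ leaves the gain at zero. Otherwise, use the identity

$$1/A=1-\gamma+\gamma/B,\qquad \gamma=\lambda(1-\mu)\in(0,1),$$

which shows that $\log A$ is a concave function of $\log B$. Choose $\alpha$ so that $B(\alpha)$ is the geometric mean of the $B(\alpha_l)$. Using $\alpha$ on every rung preserves the second product in (8) and, by Jensen's inequality, does not lower the first.

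For $\alpha<1$ we have $A'<0$ and $B'/B=(\phi/\lambda)A'/A$. So for $m\geq1$, the derivative of $rA^m-\kappa B^m$ has the sign of

$$\kappa\phi B^m-\lambda rA^m=A^m\left[\kappa(1-\mu)^m\phi^{m+1}-\lambda r\right]. \tag{12}$$

The bracket is strictly decreasing in $\alpha$. Hence (5) gives the best $M^b_K(\alpha)$ and the best $M^s_K(\alpha)$. (For $K=2$ the former does not depend on $\alpha$.)

It remains to exclude shorter absorbing ladders. If the optimal gain is zero, $M^s_K(1)$ attains it. Suppose that it is positive and is attained by an absorbing ladder with $m<n$ rungs and common holding probability $\alpha$. Then $rA^m<B^m$. Indeed, if $m=0$ or $\alpha=0$, this follows from $\sigma<1$. Otherwise $\alpha\in(0,1)$, so (12) vanishes and $rA^m=\phi B^m<B^m$. Adding a rung with zero holding probability then raises the gain by $\eta(B^m-rA^m)>0$, a contradiction. This proves the first assertion of the proposition.

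*Step 5: parts 1–3.*

At $\sigma=1$, (7) shows that $T_n=\max_jT_j$, and $T_n=y^n(1-\lambda)>0$. Since $R_j<T_j$ for finite $j$ and $R_\infty=0$, (4) shows that every $M^s_K(\alpha)$ gains strictly less than $M^b_K$. Gains are continuous in $(\sigma,\alpha)$ and $\alpha$ ranges over a compact set, so this remains true for $\sigma$ near one. This proves part 1.

The gains of $M^b_K(\alpha)$ and $M^s_K(\alpha)$ can be written as

$$(1-\mu)^nA^n\left[\sigma-\lambda\phi^n\right]\qquad\text{and}\qquad(1-\mu)^nA^{n+1}\left[\sigma-(1-\mu)\phi^{n+1}\right].$$

Recall that $A>0$ for $\alpha<1$, and that $\phi$ decreases to $\lambda$ as $\alpha\to1$. So the first gain is positive for some $\alpha$ exactly when $\sigma>\lambda^{K-1}$. The second is positive for some $\alpha$ exactly when $\sigma>(1-\mu)\lambda^{K-1}$, and it is zero at $\alpha=1$. Parts 2 and 3 follow. ∎

## Proof of Proposition 4.2

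Part 1 follows from Proposition 4.1(1), because $M^b_2(\alpha)$ has no rungs and equals $M^b_2$.

For part 2, note that $\lambda\to1$ as $\eta\to1$. The inequality $\sigma\geq(1-\mu)/\lambda$ gives $\alpha^s=0$ in (5). Since $\sigma\leq\lambda^{K-1}$, Proposition 4.1(2) shows that $M^s_K$ is optimal and that no $M^b_K(\alpha)$ has positive gain. The gain of $M^s_K$ is $R_{n+1}=xy^n[\sigma-(1-\mu)]>0$. ∎

# References

[1] Aldous, D. and L. Shepp (1987). "The Least Variable Phase Type Distribution is Erlang," *Communications in Statistics: Stochastic Models*, 3, 467–473.

[2] Chatterjee, K. and T.-W. Hu (2021). "Learning with Limited Memory: Bayesianism vs Heuristics," working paper, May 18.

[3] Hellman, M. E. and T. M. Cover (1970). "Learning with Finite Memory," *The Annals of Mathematical Statistics*, 41, 765–782.

[4] Hu, T.-W. (2020). "Forgetful Updating: Ignoring Small Signals and Approximating Big Ones," working paper, University of Bristol, October 10.

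[5] Hu, T.-W. (2023). "Forgetful Updating and Stubborn Decision-Makers," *Economic Theory*.

[6] Nerode, A. (1958). "Linear Automaton Transformations," *Proceedings of the AMS*, 9, 541–544.

[7] O'Cinneide, C. A. (1991). "Phase-Type Distributions and Majorization," *The Annals of Applied Probability*, 1, 219–227.

[8] Wilson, A. (2014). "Bounded Memory and Biases in Information Processing," *Econometrica*, 82, 2257–2294.
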